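\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gc}{\Gamma^{\mathrm{cut}}}
\newcommand{\Gs}{\Gamma^{\mathrm{sh}}}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\gap}{gap}

\title{Local evaluation of interventions in traffic networks\\ with changing equilibrium support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider improvements to the links of a traffic network with one origin and one destination, under Wardrop equilibrium. Cianfanelli, Como, Ozdaglar and Parise expressed the gain from improving one link through an effective resistance, assuming affine delays and an unchanged equilibrium support. We extend their formula to non-linear delays, several links and arbitrary changes of support: the gain is the throughput times the derivative of the minimum energy of a non-linear resistor network. We bound this energy from both sides by local computations, and bound the gap by a capacity, with a sharp constant. This gives local estimates of the mean time saved over any interval of throughputs. At a single throughput we give estimates for affine and polynomial delays, and show that a uniform relative guarantee is in general impossible. On planar networks of bounded degree with $E$ links, whose delay slopes lie within a factor $K$, all single-link energies are obtained within a factor $1+\epsilon$ from local problems of total size $2^{O(K/\epsilon)}E\log E$.
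\end{abstract}

\section{Introduction}
Widening a congested road changes the routes that drivers choose, so the benefit of a project cannot be read off the traffic that the road carries today. When drivers settle at a Wardrop equilibrium \cite{BMW}, choosing among projects is a bi-level program, known as the network design problem (NDP). Even if only one of the $E$ links may be improved, the direct method solves $E$ equilibrium problems of size $E$.

Cianfanelli, Como, Ozdaglar and Parise \cite{COP} showed how to avoid this. Their Theorem~1 states that dividing the slope $a_e$ of link $e$ by $1+u_e$ lowers the total travel time by
\begin{equation}\label{eq:source}
\Delta C=\frac{a_ef_ey_e}{1/u_e+r_e/a_e}.
\end{equation}
Here $f_e$ is the equilibrium flow, while $y_e$ and $r_e$ are the current and the effective resistance of $e$ in a resistor network. They bound $r_e$ by cutting and shorting that network around $e$, and prove that the bounds converge on recurrent networks. Formula \eqref{eq:source} requires affine delays and an equilibrium support that the intervention does not change. The second requirement is restrictive. If two parallel links with different free-flow times are both in use, a large improvement of the faster one empties the other, whatever the throughput. Outside these hypotheses, \cite{COP} offers numerical evidence.

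In this work we remove both hypotheses, and allow several links to be improved at once. As in \cite{COP}, there is one origin--destination pair, with throughput $m$. Our first result is the exact formula $\Delta C=m\Gamma'(m)$, where $\Gamma$ is the minimum energy of a non-linear resistor network built from the equilibrium before the intervention. It contains \eqref{eq:source} as a special case.

Our second and central result is that $\Gamma$ can be approximated locally, however many links enter or leave the support. Cutting and shorting give bounds that differ by at most $\delta^2\Cp/8$, where $\delta$ is the delay removed at the old flows and $\Cp$ is a capacity in a \emph{linear} network. The constant $1/8$ is sharp.

Our third result concerns networks whose delay slopes lie within a fixed factor of one another. If the network has quadratic growth, or is planar with bounded degree, then local problems of quasi-linear total size give $\Gamma$ for all single-link interventions, to any fixed relative accuracy. The planar case needs no recurrence or growth condition.

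Bounds on $\Gamma$ control the mean time saved over any interval of throughputs. The error is relative if the interval starts at zero, and otherwise it is measured against the congestion cost of the improved link. At a single throughput we obtain a relative error only for affine delays with equal free-flow times on all paths. For other affine or polynomial delays we obtain additive errors. Example~\ref{ex:ring} shows that a restriction of this kind is unavoidable.

The general NDP is NP-hard to approximate within a factor below $4/3$ \cite{BLS}. For single links under the hypotheses of \cite{COP}, the method of Spielman and Srivastava \cite{SS} approximates all the $r_e$ in nearly linear time on any graph. Proposition~\ref{prop:triangle} gives an obstacle to extending this to changing supports. Klimm and Warode \cite{KW} follow support changes by a global electrical homotopy. Livne \cite{Liv} obtains design gradients from Laplacian solves, which describes infinitesimal interventions. Rebeschini and Tatikonda \cite{RT} prove locality for smooth, strongly convex flow problems without sign constraints.

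Closest in purpose is the work of Li, Chen and Jin \cite{LCJ}, who certify the gain of a finite intervention with no support assumption and with many origin--destination pairs. Their certificate uses an approximate equilibrium of each modified network, and its width is of the order of the square root of its convergence gap times the total congestion delay (see also \cite{CJ}). Our Theorem~\ref{thm:cost}(iii) has that form. Our bounds on $\Gamma$ and on the mean saving do not involve the total delay, and for each candidate they use only its neighbourhood.

Several of our tools are classical. These are the duality theory of monotone networks \cite{Duf,Roc}, the fact that the equilibrium travel time is the derivative of the Beckmann potential (see \cite{CDS}), and the use of cutoff functions to show that free and wired currents agree on recurrent networks \cite{LP,Soa}. The planar estimate adapts the argument of Benjamini and Schramm \cite{BS}, in the quantitative form of \cite{GN}. The neighbourhoods are found using the divisible sandpile \cite{LeP}.

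Section~\ref{sec:model} sets up the model and Section~\ref{sec:formula} gives the exact formula. Section~\ref{sec:approx} presents the local bounds and the algorithm, and Section~\ref{sec:analysis} bounds the size of the neighbourhoods. Section~\ref{sec:limits} discusses the limits of the method. The longer proofs are in the appendix.

\subsection{Notation}
For a function $\phi$ on the nodes, $\nabla_k\phi$ is its value at the tail of link $k$ minus its value at the head. We write $\mathcal D(\phi)=\sum_k(\nabla_k\phi)^2$ and $x_+=\max\{x,0\}$. Distances, degrees and planarity refer to the underlying undirected multigraph.

\section{Model and problem formulation}\label{sec:model}
Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected directed multigraph with $N$ nodes and $E\ge2$ links, each of which lies on a path from the origin $\oo$ to the destination $\dd$. Let $B$ be its node--link incidence matrix, so that $B^T\phi=\nabla\phi$. Let $\nu$ equal $1$ at $\oo$, $-1$ at $\dd$ and $0$ elsewhere. Each delay $\tau_k:\R_+\to\R_+$ is continuous, strictly increasing and unbounded, and $T_k(x)=\int_0^x\tau_k$. Affine delays are written $\tau_k(x)=a_kx+b_k$.

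The Wardrop equilibrium $f$ at throughput $m$ is the unique minimizer in
\begin{equation}\label{eq:beckmann}
\Phi(m)=\min\Big\{\sum_kT_k(f_k):\ f\ge0,\ Bf=m\nu\Big\}.
\end{equation}
It contains no cycle, so $f_k\le m$. By the KKT conditions there is $\gamma\in\R^{\mathcal N}$ such that $t_k:=\nabla_k\gamma\le\tau_k(f_k)$, with equality if $f_k>0$. We fix any such $\gamma$. The social cost is $C(m)=\sum_kf_k\tau_k(f_k)=m\nu^T\gamma$.

An intervention $u\in\R_+^{\mathcal E}$ replaces the delays by
\[
\tau_k^u(x)=\tau_k(0)+\frac{\tau_k(x)-\tau_k(0)}{1+u_k}.
\]
A superscript $u$ marks quantities after the intervention. We put
\[
S=\{k:u_k>0\},\qquad \delta_k=\tau_k(f_k)-\tau_k^u(f_k),\qquad \delta=\sum_{k\in S}\delta_k .
\]
The \emph{gain} is $\Delta C(m)=C(m)-C^u(m)$, so each driver saves the time $\Delta C(m)/m$. Since a road serves many levels of demand, we also consider the \emph{mean saving}
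\[
\overline\Delta(m_1,m_2)=\frac1{m_2-m_1}\int_{m_1}^{m_2}\frac{\Delta C(m)}m\,dm,\qquad 0\le m_1<m_2 .
\]

\begin{problem}\label{prob}
Let $J(u)$ be the gain or the mean saving, let $h(u)$ be the cost of the intervention, and let $\alpha\ge0$. Maximize $J(u)-\alpha h(u)$ over the interventions on a single link.
\end{problem}

\section{Interventions with changing support}\label{sec:formula}
Let $g_k(t)=\tau_k^{-1}(t)$ for $t\ge\tau_k(0)$ and $g_k(t)=0$ otherwise, and let $G_k(t)=\int_{-\infty}^tg_k$. The KKT conditions say that $f_k=g_k(t_k)$.

\begin{definition}[Residual resistor network]
Under a voltage $s$, link $k$ carries the current $I_k(s)=g_k(t_k+s)-f_k$. Its \emph{energy} under the intervention $u$ is
\[
\psi_k(s)=\int_0^sI_k+(G_k^u-G_k)(t_k+s)=G_k^u(t_k+s)-G_k(t_k)-f_ks .
\]
If $f_e>0$, the \emph{effective resistance of $e$ at amplitude $s\ne0$} is defined by
\[
\frac{s^2}{2r_e(s)}=\inf\Big\{\sum_k\int_0^{\nabla_k\phi}I_k:\ \nabla_e\phi=-s\Big\}.
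\]
\end{definition}

A used affine link is thus a resistor whose reverse current saturates at $f_k$. An unused link is a diode, which opens when the voltage exceeds $\tau_k(0)-t_k$. These are the two ways in which the support can change.

\begin{theorem}\label{thm:formula}
Let $u$ be any intervention and let $\Gamma=\Phi-\Phi^u$. For every $m>0$,
\begin{equation}\label{eq:formula}
\Gamma(m)=\min_{\phi\in\R^{\mathcal N}}\sum_k\psi_k(\nabla_k\phi),\qquad \Delta C(m)=m\,\Gamma'(m).
\end{equation}
Moreover, $\overline\Delta(m_1,m_2)=(\Gamma(m_2)-\Gamma(m_1))/(m_2-m_1)$. If $S=\{e\}$, $f_e>0$ and $\tau_e$ is affine, then
\begin{equation}\label{eq:single}
\Gamma(m)=\frac12\min_{s}\Big\{\frac{s^2}{r_e(s)}+\frac{u_e}{a_e}(a_ef_e-s)_+^2\Big\},
\end{equation}
where the first term is $0$ at $s=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:formula}.\end{proof}

\begin{corollary}[{\cite[Theorem 1]{COP}}]
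Let the delays be affine, and suppose that the set $\mathcal E_0=\{k:t_k=\tau_k(f_k)\}$ is unchanged by an intervention on $e\in\mathcal E_0$. Give the links of $\mathcal E_0$ the resistances $a_k$, and let $y$ be the current of intensity $m$ from $\oo$ to $\dd$. Then \eqref{eq:source} holds.
\end{corollary}
\begin{proof}
Keep only the links of $\mathcal E_0$ in \eqref{eq:beckmann} and drop the sign constraints, both before and after the intervention. At throughput $m$ this preserves the flows and the multipliers, and hence $\Gamma'(m)$. For the relaxed programs, the computation leading to \eqref{eq:single} holds at every throughput with $I_k(s)=s/a_k$, with $r_e(s)=r_e$, and without the positive part. It gives the value $\frac12a_ef_e^2/(1/u_e+r_e/a_e)$. The relaxed flow $f_e$ is affine in the throughput, with slope $y_e/m$, and differentiation gives \eqref{eq:source}.
\end{proof}

\section{An approximate solution to Problem~\ref{prob}}\label{sec:approx}
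\subsection{Approximating the energy}
Let $\Omega\subseteq\mathcal N$ contain the endpoints of all links in $S$, and let $\mathcal E(\Omega)$ be the set of links with both endpoints in $\Omega$. The next definition extends the two operations of \cite{COP}.

\begin{definition}[Cutting and shorting]
We set
\[
\Gc_\Omega=\inf_{\phi\in\R^\Omega}\sum_{k\in\mathcal E(\Omega)}\psi_k(\nabla_k\phi),\qquad
\Gs_\Omega=\inf_{\phi=0\text{ off }\Omega}\ \sum_k\psi_k(\nabla_k\phi),
\]
and $\gap_\Omega=\Gs_\Omega-\Gc_\Omega$. All three are $0$ at $m=0$.
\end{definition}

Both programs are convex and involve only the links that meet $\Omega$. We call the number of these links their \emph{size}. The cut program is dual to rerouting the traffic inside $\Omega$ while all other flows stay frozen.

\begin{definition}[Capacity]
Let $\kappa_k=\sup_{s\neq0}I_k(s)/s$. With the convention $0\cdot\infty=0$, let
\[
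\Cp(S,\Omega)=\inf_\eta\sum_k\kappa_k(\nabla_k\eta)^2,
\]
where $\eta:\mathcal N\to[0,1]$ equals $1$ at the endpoints of the links in $S$ and $0$ off $\Omega$.
\end{definition}

If all slopes of $\tau_k$ are at least $\underline a_k>0$, then $\kappa_k\le1/\underline a_k$ at every throughput. If $\tau_k$ is convex and $f_k>0$, then $g_k$ is concave on $[\tau_k(0),\infty)$, which gives $\kappa_k\le f_k/(\tau_k(f_k)-\tau_k(0))$. For convex delays, such as the quartic ones tested in \cite{COP}, $\kappa_k$ can be infinite only when $f_k=0$ and $t_k=\tau_k(0)$.

\begin{theorem}\label{thm:gap}
For every intervention, every throughput and every $\Omega$ as above,
\begin{equation}\label{eq:gap}
\Gc_\Omega\le\Gamma\le\Gs_\Omega\le\Gc_\Omega+\tfrac18\,\delta^2\Cp(S,\Omega).
\end{equation}
If each $\tau_e$ with $e\in S$ is $\overline a_e$-Lipschitz on $[0,f_e]$, then also
\begin{equation}\label{eq:rel}
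\gap_\Omega\le\tfrac14\Big(\sum_{e\in S}\overline a_e\Big)\Cp(S,\Omega)\,\Gc_\Omega .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

The relative bound \eqref{eq:rel} does not deteriorate as the intervention grows.

\subsection{Approximating the gain}
Given $0\le m_1<m_2$, we define the local estimate and its certificate by
\[
\widehat\Delta=\frac{\Gc_\Omega(m_2)-\Gc_\Omega(m_1)}{m_2-m_1},\qquad
\Lambda=\max\{\gap_\Omega(m_1),\gap_\Omega(m_2)\}.
\]

\begin{theorem}\label{thm:cost}
Let $u$ be any intervention, and let $m>0$ and $w\in(0,1]$.
\begin{enumerate}
\item[(i)] For all delays, $|\overline\Delta(m_1,m_2)-\widehat\Delta|\le\Lambda/(m_2-m_1)$.
\item[(ii)] Let the delays be affine, $m_1=(1-w)m$ and $m_2=(1+w)m$. Suppose that the supports of $f$ and of $f^u$, which may differ, are each constant for throughputs in $(m_1,m_2)$. Then
\[
|\Delta C(m)-m\widehat\Delta|\le\Lambda/(2w).
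\]
For each $u$, all but finitely many $m$ admit such a $w$.
\item[(iii)] Let the delays be polynomials of degree at most $p$ with non-negative coefficients, $m_1=(1-w)m$ and $m_2=m$. Then
\[
|\Delta C(m)-m\widehat\Delta|\le\Lambda/w+\tfrac12p(p+1)\,w\,C(m).
\]
\item[(iv)] Let the delays be affine, with the same free-flow time on all paths from $\oo$ to $\dd$ (for instance $b=0$). Then $\Delta C=2\Gamma$, and so $2\Gc_\Omega\le\Delta C\le2\Gs_\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

The admissible $w$ in (ii) depends on the instance and may be small. In (iii), balancing the two terms gives an error of order $p\sqrt{\Lambda C}$.

\subsection{The algorithm}
The following procedure keeps the structure of the one in \cite{COP}. A second equilibrium takes the place of the global current $y$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
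\item Compute the equilibria of the unmodified network at $m_1$ and $m_2$.
\item For each link $e$, choose a set $\Omega_e$ containing its endpoints.
\item For each link $e$, maximize $\widehat\Delta-\alpha h$ over the scalar $u_e$, using $\Omega_e$.
\item Return the best of these interventions.
\end{enumerate}
To optimize the gain, use the estimate from part (ii), (iii) or (iv) in step~3. As in \cite{COP}, we treat the one-dimensional maximization as given.

\section{Bound analysis}\label{sec:analysis}
\subsection{Recurrent networks}
We first extend \cite[Theorem 3]{COP}. Unused links now count towards recurrence, because the intervention may bring them into use.

\begin{corollary}
Let $\mathcal H$ be an infinite, connected, locally finite network that is recurrent for the conductances $1/\underline a_k$. Let $S$ be a finite set of links, and let $B_R$ be the set of nodes within distance $R$ of their endpoints. There are numbers $c_R\to0$ such that
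\[
\gap_{B_R\cap\mathcal N}\le c_R\,\delta^2
\]
for every finite traffic network $\mathcal G\subset\mathcal H$ containing $S$ in which each $\tau_k$ has slopes at least $\underline a_k$, every throughput and every intervention on $S$.
\end{corollary}
\begin{proof}
By recurrence, the effective conductance in $\mathcal H$ between the endpoints of $S$ and the complement of $B_R$ tends to $0$ \cite[Chapter 2]{LP}. By Dirichlet's principle it is at least $\Cp(S,B_R\cap\mathcal N)$. Now apply \eqref{eq:gap}.
\end{proof}

\subsection{Finite networks, with or without recurrence}
\begin{assumption}\label{ass}
All delays have slopes at least $\underline a>0$. Up to the largest throughput considered, they have slopes at most $\overline a=K\underline a$.
\end{assumption}

\begin{theorem}\label{thm:size}
Let Assumption~\ref{ass} hold and let $\epsilon\in(0,1)$. In each of the cases below there are sets $\Omega_e$, depending only on the graph and on $K/\epsilon$, such that
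\begin{equation}\label{eq:eps}
\gap_{\Omega_e}\le\epsilon\,\min\big\{\Gc_{\Omega_e},\ \tfrac12\overline af_e^2\big\}
\end{equation}
for every link $e$, every intervention on $e$ and every throughput considered.
\begin{enumerate}
\item[(a)] Suppose that, for all $e$ and $t\ge0$, at most $Q(t+1)^2$ links have an endpoint within distance $t$ of an endpoint of $e$. Then the $\Omega_e$ are balls, and the local problems have total size $2^{O(QK/\epsilon)}E$.
\item[(b)] Suppose that $\mathcal G$ is planar with degrees at most $D$. Then the local problems have total size $2^{O(K/\epsilon)}E\log E$. The sets can be found by solving convex quadratic programs of total size $2^{O(K/\epsilon)}E\log^2E$. The implied constants depend only on $D$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:size}.\end{proof}

Part (b) covers finite pieces of transient planar networks, such as binary trees. Some links then need very large neighbourhoods, but there are few such links. We measure work by the total size of the convex programs solved, for one value of $u_e$ per link, and do not analyse numerical precision. The direct method has total size $E^2$. For efficiently represented costs, convex flow programs can be solved to high accuracy in time almost linear in their size \cite{CKL}.

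\begin{corollary}
Run Algorithm~1 with the sets of Theorem~\ref{thm:size}. Let $\hat u$ be its output and let $u$ be any single-link intervention. If $J=\overline\Delta(0,m)$, or if $J=\Delta C(m)$ and the hypotheses of Theorem~\ref{thm:cost}(iv) hold, then
\[
J(\hat u)-\alpha h(\hat u)\ge\frac{J(u)}{1+\epsilon}-\alpha h(u).
\]
If $J=\overline\Delta(m_1,m_2)$, then $\hat u$ is optimal up to an additive $\epsilon\,\overline aF^2/(m_2-m_1)$, where $F$ is the largest link flow at $m_1$ or $m_2$.
\end{corollary}
\begin{proof}
In the first two cases $J$ is a fixed multiple of $\Gamma$, so by \eqref{eq:eps} its estimate $\widehat J$ satisfies $\widehat J\le J\le(1+\epsilon)\widehat J$. In the last case, \eqref{eq:eps} and Theorem~\ref{thm:cost}(i) bound the error of every estimate by half the stated amount.
\end{proof}

\section{Limits of the method}\label{sec:limits}
The next example shows that the constant in Theorem~\ref{thm:gap} is sharp, and that the gain at a single throughput is less local than $\Gamma$.

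\begin{example}\label{ex:ring}
Join $\oo$ to $\dd$ by two disjoint paths of $n$ links each, with $n\ge4$ even and all delays equal to $x$. Add a bypass from the midpoint of the first path to $\dd$, with delay $n/2+\lambda+x$, where $\lambda>0$. For $m\le2$ the bypass is unused. Let $m=2$, let $e$ be the first link of the first path, and let $u_e=1$, so that $\delta=1/2$. Let $\Omega$ be the ball of radius $R=n/2-2$ around $e$.

The cut network is a path and allows no rerouting. The shorted network is a cycle of total resistance $2R+5/2$. Hence
\[
\gap_\Omega=\frac{\delta^2}{4R+5},\qquad\text{while}\qquad \tfrac18\delta^2\Cp(\{e\},\Omega)=\frac{\delta^2}{4R+4}.
\]
So the constant $1/8$ cannot be lowered.

If the first route has incremental resistance $\rho$ after the intervention, a flow $\delta/(n+\rho)$ moves onto it, and $\Delta C=n/(n+\rho)$. For $\lambda=1$ the bypass stays closed and $\rho=n-1/2$. In the limit $\lambda\downarrow0$ it opens at once and $\rho=(n-1)/2+n/(n+2)$. As $n$ grows, the two gains tend to $1/2$ and $2/3$.

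Yet $\lambda$ affects neither the links that meet $\Omega$, nor the equilibria at throughputs up to $2$, nor the linear resistor network of \cite{COP}. Every estimate based on these data therefore has, for some $\lambda$, a relative error bounded away from zero, although the gap tends to zero. Since $C=2n$, this error has the order $\sqrt{C\gap_\Omega}$ found in Theorem~\ref{thm:cost}(iii).
\end{example}

Extending Theorem~\ref{thm:size} to all graphs, by any method, meets a different obstacle. To our knowledge, no almost linear algorithm is known for detecting a triangle.

\begin{proposition}\label{prop:triangle}
Triangle detection reduces in linear time to estimating $\Gamma$ within relative error $10^{-4}$ for all single-link interventions with $u_e=1$, in acyclic networks with affine delays of slope $1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:triangle}.\end{proof}

\section{Conclusion}
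The electrical description of interventions extends to non-linear delays and changing supports, provided that one localizes the energy $\Gamma$ and then recovers the gain from it. One linear capacity controls the error for all possible changes of support. Under bounded slope ratios, this gives local problems of quasi-linear total size on networks of quadratic growth and on planar networks of bounded degree.

Our size bounds are exponential in $1/\epsilon$, and we do not know whether a non-local method achieves a polynomial dependence in quasi-linear time. The case of several origin--destination pairs is also open, since our truncation argument uses a single potential.

\begin{thebibliography}{99}
\bibitem{BMW} M.~Beckmann, C.~B.~McGuire and C.~B.~Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem{BS} I.~Benjamini and O.~Schramm. Recurrence of distributional limits of finite planar graphs. \emph{Electron. J. Probab.} 6, 2001.
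\bibitem{BLS} U.~Bhaskar, K.~Ligett and L.~J.~Schulman. The network improvement problem for equilibrium routing. arXiv:1307.3794.
\bibitem{CKL} L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.
\bibitem{CJ} Y.~Cheng and T.~Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.
\bibitem{COP} L.~Cianfanelli, G.~Como, A.~Ozdaglar and F.~Parise. Optimal intervention in traffic networks. arXiv:2102.08441.
\bibitem{CDS} R.~Cominetti, V.~Dose and M.~Scarsini. The price of anarchy in routing games as a function of the demand. \emph{Math. Program.} 203, 2024.
\bibitem{Duf} R.~J.~Duffin. Nonlinear networks IIa. \emph{Bull. Amer. Math. Soc.} 53, 1947.
\bibitem{GN} O.~Gurel-Gurevich and A.~Nachmias. Recurrence of planar graph limits. \emph{Ann. of Math.} 177, 2013.
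\bibitem{KW} M.~Klimm and P.~Warode. Computing all Wardrop equilibria parametrized by the flow demand. \emph{SODA}, 2019.
\bibitem{LeP} L.~Levine and Y.~Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. \emph{Potential Anal.} 30, 2009.
\bibitem{LCJ} Y.~Li, S.~Chen and Y.~Jin. Certified benefit intervals for network changes under user equilibrium. arXiv:2611.36458.
\bibitem{Liv} O.~E.~Livne. A near-linear-time solver for bilevel congestion network design via directed nonlinear Laplacian flow. arXiv:2612.08015.
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{RT} P.~Rebeschini and S.~Tatikonda. Locality in network optimization. arXiv:1509.06246.
\bibitem{Roc} R.~T.~Rockafellar. \emph{Network Flows and Monotropic Optimization}. Wiley, 1984.
\bibitem{RS} B.~Rodin and D.~Sullivan. The convergence of circle packings to the Riemann mapping. \emph{J. Differential Geom.} 26, 1987.
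\bibitem{Soa} P.~M.~Soardi. \emph{Potential Theory on Infinite Networks}. Springer, 1994.
\bibitem{SS} D.~A.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.
\end{thebibliography}

\appendix
\section{Preliminaries on circle packings}\label{app:prelim}
We use two known facts.

\emph{Packing.} For each $D$ there is $\beta$ such that the nodes of any finite connected planar graph with degrees at most $D$ can be represented by discs with disjoint interiors, where adjacent nodes have tangent discs whose radii are within a factor $\beta$. To see this, merge parallel links and extend the graph to a triangulation with degrees bounded in terms of $D$, as in the proof of \cite[Theorem 1.1]{BS}. Glue an octahedron into one face, and let its three new nodes form the outer face. The circle packing theorem gives the discs. Every original disc is surrounded by its neighbours, so the ring lemma \cite{RS} gives $\beta$.

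\emph{Supported points.} Let $P\subset\R^2$ be finite, and let $\sigma_z$ be the distance from $z\in P$ to the nearest other point of $P$. Call $z$ \emph{$(\vartheta,s)$-supported} if the disc of radius $\sigma_z/\vartheta$ around $z$ contains at least $s$ points of $P$ outside every disc of radius $\vartheta\sigma_z$. There is an absolute constant $A_0$ such that, for $\vartheta\in(0,1/2)$ and $s\ge2$, at most
\begin{equation}\label{eq:magic}
A_0\,\vartheta^{-2}\ln(1/\vartheta)\,|P|/s
\end{equation}
points are $(\vartheta,s)$-supported. This is \cite[Lemma 2.3]{BS}, with the dependence on $\vartheta$ given in \cite[Section 3]{GN}.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:formula}}\label{app:formula}
For $x\ge0$ and $t\in\R$, Young's inequality gives
\begin{equation}\label{eq:young}
T_k(x)+G_k(t)\ge tx,\qquad\text{with equality if }x=g_k(t).
\end{equation}
Summing over the links and using the KKT conditions, we get
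\begin{equation}\label{eq:dual}
\Phi(m)=\max_{\gamma'}\Big\{m\nu^T\gamma'-\sum_kG_k(\nabla_k\gamma')\Big\},
\end{equation}
with the maximum attained at $\gamma$. Write the same identity for $\Phi^u$ with $\gamma'=\gamma+\phi$, and subtract. Since $m\nu^T\phi=\sum_kf_k\nabla_k\phi$, we obtain the first formula in \eqref{eq:formula}.

For $\mu\ge0$, use $\gamma$ in \eqref{eq:dual} and $\mu f$ in \eqref{eq:beckmann} at throughput $\mu m$. This gives
\begin{equation}\label{eq:sandwich}
\Phi(m)+(\mu-1)C(m)\le\Phi(\mu m)\le\sum_kT_k(\mu f_k).
\end{equation}
At $\mu=1$ both bounds have value $\Phi(m)$ and derivative $C(m)$. Hence $m\Phi'(m)=C(m)$. The same holds for $\Phi^u$, which proves the second formula. Both functions are convex by \eqref{eq:dual} and continuous at $0$ by \eqref{eq:sandwich} and non-negativity. They are therefore the integrals of their derivatives, which gives the formula for $\overline\Delta$.

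Finally, if $\tau_e$ is affine and $f_e>0$, then $(G_e^u-G_e)(t_e-s)=u_e(a_ef_e-s)_+^2/(2a_e)$. Minimizing first over the $\phi$ with $\nabla_e\phi=-s$ gives \eqref{eq:single}.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Each $\psi_k$ is convex. We have $g_k^u(t_k-\delta_k)=f_k$: if $f_k>0$ then $t_k-\delta_k=\tau_k^u(f_k)$, and if $f_k=0$ then $\delta_k=0$ and $t_k\le\tau_k^u(0)$. Hence, by \eqref{eq:young},
\begin{equation}\label{eq:min}
\min_s\psi_k(s)=\psi_k(-\delta_k)=T_k(f_k)-T_k^u(f_k)\ge0 .
\end{equation}
Cutting discards non-negative terms and shorting restricts $\phi$, so $\Gc_\Omega\le\Gamma\le\Gs_\Omega$. For the last inequality in \eqref{eq:gap}, we take any $\phi\in\R^\Omega$ and modify it twice.

\emph{Step 1: compressing the range.} For each $e\in S$ with $\nabla_e\phi<0$, choose an interval of length $\min\{\delta_e,|\nabla_e\phi|\}$ between the values of $\phi$ at the two endpoints of $e$. Let $X$ be the union of these intervals, so that its Lebesgue measure $|X|$ is at most $\delta$. Put
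\[
\phi'_i=\big|X\cap(-\infty,\phi_i]\big|-\delta/2,\qquad i\in\Omega .
\]
Then $|\phi'|\le\delta/2$. Since $\phi'$ is a non-decreasing $1$-Lipschitz function of $\phi$, each $\nabla_k\phi'$ lies between $0$ and $\nabla_k\phi$. If $e\in S$ and $\nabla_e\phi<0$, then also $|\nabla_e\phi'|\ge\min\{\delta_e,|\nabla_e\phi|\}$. In all cases $\nabla_k\phi'$ lies between $\nabla_k\phi$ and the minimizer $-\delta_k$ of $\psi_k$. By convexity,
\[
\psi_k(\nabla_k\phi')\le\psi_k(\nabla_k\phi),\qquad k\in\mathcal E(\Omega).
\]

\emph{Step 2: truncating towards the boundary.} Let $\eta$ be admissible for $\Cp(S,\Omega)$ and put $\zeta=\delta\eta/2$. Let $\phi''$ be the pointwise median of $\phi'$, $\zeta$ and $-\zeta$ on $\Omega$, and let $\phi''=0$ off $\Omega$. Recall that $0\le\psi_k(s)\le\kappa_ks^2/2$ for $k\notin S$. There are three kinds of links.
\begin{itemize}
\item If $k\in S$, then $\zeta=\delta/2$ at both endpoints, so $\nabla_k\phi''=\nabla_k\phi'$.
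\item Let $k\in\mathcal E(\Omega)\setminus S$. The median is monotone in its arguments and commutes with adding a constant to all three. So $\nabla_k\phi''$ lies between the smallest and the largest of $\nabla_k\phi'$, $\nabla_k\zeta$ and $-\nabla_k\zeta$. By convexity,
\begin{align*}
\psi_k(\nabla_k\phi'')&\le\max\{\psi_k(\nabla_k\phi'),\psi_k(\nabla_k\zeta),\psi_k(-\nabla_k\zeta)\}\\
&\le\psi_k(\nabla_k\phi')+\tfrac12\kappa_k(\nabla_k\zeta)^2 .
\end{align*}
\item If $k\notin\mathcal E(\Omega)$, then $\phi''=\zeta=0$ at one endpoint and $|\phi''|\le\zeta$ at the other. So $\psi_k(\nabla_k\phi'')\le\frac12\kappa_k(\nabla_k\zeta)^2$.
\end{itemize}
Summing, we get
\[
\Gs_\Omega\le\sum_{k\in\mathcal E(\Omega)}\psi_k(\nabla_k\phi)+\frac{\delta^2}8\sum_k\kappa_k(\nabla_k\eta)^2 .
\]
Taking the infimum over $\phi$ and $\eta$ proves \eqref{eq:gap}.

For \eqref{eq:rel}, note that $\tau_e-\tau_e^u$ is non-negative and $\overline a_e$-Lipschitz on $[0,f_e]$, vanishes at $0$, and equals $\delta_e$ at $f_e$. Its integral is therefore at least $\delta_e^2/(2\overline a_e)$. By \eqref{eq:min} and the Cauchy--Schwarz inequality,
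\[
\Gc_\Omega\ge\sum_{e\in S}\frac{\delta_e^2}{2\overline a_e}\ge\frac{\delta^2}{2\sum_{e\in S}\overline a_e}.
\]
Substituting this into \eqref{eq:gap} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
(i) At both throughputs, $\Gamma-\Gc_\Omega$ lies in $[0,\Lambda]$. Apply Theorem~\ref{thm:formula}.

(ii) For affine delays, a convex combination of two KKT pairs $(f,\gamma)$ with the same support is a KKT pair, with that support, for the combined throughput. So the throughputs with a given support form an interval, on which $C(m)/m=\nu^T\gamma$ is affine. Under the hypothesis, $\Delta C(m)/m$ is thus affine on $(m_1,m_2)$, and its mean equals its value at the midpoint. The bound follows from (i). The last claim holds because there are finitely many supports.

(iii) For integers $0\le j\le p$ we have $((1-w)^{j+1}-1)/(j+1)+w\le pw^2/2$. Applying this to each monomial in \eqref{eq:sandwich}, with $\mu=1-w$, gives
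\[
0\le\Phi(m_1)-\Phi(m)+wC(m)\le\tfrac12pw^2C(m).
\]
The same holds after the intervention, and $C^u\le(p+1)\Phi^u\le(p+1)\Phi\le(p+1)C$. Subtracting and dividing by $w$, we get $|\Delta C-m\overline\Delta(m_1,m)|\le\frac12p(p+1)wC$. Now use (i).

(iv) Both equilibria decompose into paths, so $b^Tf=b^Tf^u$. Also $C=2\Phi-b^Tf$ and $C^u=2\Phi^u-b^Tf^u$.\qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}
Under Assumption~\ref{ass}, $\kappa_k\le1/\underline a$ and $\delta_e\le\overline af_e$. By Theorem~\ref{thm:gap}, \eqref{eq:eps} holds if $\Omega_e$ is the support of a function $\eta:\mathcal N\to[0,1]$ that equals $1$ at the endpoints of $e$ and satisfies
\begin{equation}\label{eq:target}
\mathcal D(\eta)\le4\epsilon/K .
\end{equation}

\paragraph{Part (a).} At distance $t$ from $e$, put $\eta=(1-\ln(t+1)/\ln(R+2))_+$, where $R$ is a positive integer. A link whose nearer endpoint is at distance $t$ has $|\nabla_k\eta|\le1/((t+1)\ln(R+2))$, and it has $\nabla_k\eta=0$ if $t>R$. The links with $2^j\le t+1<2^{j+1}$ contribute at most $4Q/\ln^2(R+2)$ to $\mathcal D(\eta)$. The number of relevant $j$ is $1+\lfloor\log_2(R+1)\rfloor\le2\ln(R+2)$. So $\mathcal D(\eta)\le8Q/\ln(R+2)$, and $R=\lceil\exp(2QK/\epsilon)\rceil$ gives \eqref{eq:target}. Each local problem has size at most $Q(R+1)^2$.

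\paragraph{Part (b).} Put $\epsilon'=\epsilon/(2K)$. Call a node $i$ \emph{$s$-good} if some $\eta:\mathcal N\to[0,1]$ has $\eta_i=1$, $\mathcal D(\eta)\le\epsilon'$ and at most $s$ nodes in its support. The first lemma follows \cite{BS,GN}, keeping $s$ independent of $\epsilon'$.

\begin{lemma}\label{lem:good}
There is $A=2^{O(1/\epsilon')}$, depending only on $D$ and $\epsilon'$, such that for every integer $s\ge1$ at most $AN/s$ nodes are not $s$-good.
\end{lemma}
\begin{proof}
Take the discs of Appendix~\ref{app:prelim}, with centres $z_j$ and radii $\rho_j$. For a point $q$ and radii $r_1,r_2$ with $\ln(r_2/r_1)\ge1$, set
\[
\ell_j=\max\{|z_j-q|,r_1\},\qquad F_j=\frac{(\ln(r_2/\ell_j))_+}{\ln(r_2/r_1)} .
\]
Suppose that
\begin{equation}\label{eq:star}
\rho_j\le2\ell_j\quad\text{for all }j .
\end{equation}
For adjacent $j,j'$ with $\ell_j\le\ell_{j'}$ we have $|F_j-F_{j'}|\le(1+\beta)\rho_j/(\ell_j\ln(r_2/r_1))$, and the difference vanishes if $\ell_j\ge r_2$. The discs with $t\le\ell_j\le2t$ lie within distance $6t$ of $q$. Comparing areas, the sum of $\rho_j^2/\ell_j^2$ over them is at most $36$. At most $3\ln(r_2/r_1)$ such ranges cover $[r_1,r_2]$. Hence
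\begin{equation}\label{eq:log}
\mathcal D(F)\le c/\ln(r_2/r_1),\qquad c=108D(1+\beta)^2 .
\end{equation}
If \eqref{eq:star} fails, then the closed disc of radius $r_1$ around $q$ lies in the interior of a packing disc, so it contains at most one centre.

Let $\vartheta=\frac12\exp(-2c/\epsilon')$ and $s\ge2$. Suppose that $z_i$ is not $(\vartheta,s)$-supported in the set of centres, and rescale so that $\sigma_{z_i}=1$. Then there is a closed disc $Y$ of radius $\vartheta$, with centre $q'$, such that fewer than $s$ centres lie outside $Y$ and at distance less than $1/\vartheta$ from $z_i$.

Let $F$ be the function above with $(q,r_1,r_2)=(z_i,1,1/\vartheta)$. Condition \eqref{eq:star} holds, because $\rho_i\le1$ and $\rho_j\le|z_j-z_i|$ for $j\ne i$. If $Y$ contains at most one centre, then $\eta=F$ shows that $i$ is $s$-good.

Otherwise $Y$ contains a centre other than $z_i$, so $|q'-z_i|\ge1/2$. Since $Y$ contains two centres, \eqref{eq:star} holds for the function $F'$ with parameters $(q',\vartheta,1/2)$. Then $\eta=\min\{F,1-F'\}$ equals $1$ at $i$ and has fewer than $s$ nodes in its support. By \eqref{eq:log}, $\mathcal D(\eta)\le\mathcal D(F)+\mathcal D(F')\le\epsilon'$, so again $i$ is $s$-good.

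The lemma now follows from \eqref{eq:magic}. Taking $A\ge1$ covers $s=1$.
\end{proof}

We next find the sets without computing a packing. Let $L=BB^T$. For $M\ge2$ and $Z\subseteq\mathcal N$ with $M|Z|<N$, consider
\begin{equation}\label{eq:sand}
\min_{x\ge0}\ \tfrac12\mathcal D(x)+\sum_jx_j-M\sum_{j\in Z}x_j .
\end{equation}
Its solution is the odometer of the divisible sandpile with mass $M$ at each node of $Z$.

\begin{lemma}\label{lem:sand}
Program \eqref{eq:sand} has a unique solution $x^Z$. Its support has at most $M|Z|$ nodes, and $x^{Z'}\le x^Z$ whenever $Z'\subseteq Z$. For $x=x^{\{i\}}$ we have $x_i>0$, and if $i$ is $(M/2)$-good then $\mathcal D(x/x_i)\le4\epsilon'$.
\end{lemma}
\begin{proof}
The objective is coercive on $x\ge0$, because the graph is connected and $M|Z|<N$. A solution $x$ satisfies $Lx\ge M\mathbf 1_Z-\mathbf 1$, with equality on its support. The sum of $Lx$ over the support is non-negative, so the support has at most $M|Z|<N$ nodes.

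Let $x'\ge0$ satisfy the same inequality, and suppose that $x-x'$ has a positive maximum. At a node attaining it, $x>0$ and hence $L(x-x')\le0$, so all neighbours attain it too. By connectedness $x>0$ everywhere, a contradiction. Thus $x\le x'$, which gives uniqueness and monotonicity.

For $Z=\{i\}$, the inequality $(Lx)_i\ge M-1$ gives $x_i>0$. Let $\eta$ witness that $i$ is $(M/2)$-good. Then $\eta^TLx\ge M-\sum_j\eta_j\ge M/2$, and the Cauchy--Schwarz inequality gives $\mathcal D(x)\ge M^2/(4\epsilon')$. Also $\mathcal D(x)=x^TLx\le Mx_i$. Hence $\mathcal D(x)/x_i^2\le M^2/\mathcal D(x)\le4\epsilon'$.
\end{proof}

We run one phase for each power of two $M$ with $2\le M<N$. In a phase, split the unfinished nodes into batches of $\lceil N/M\rceil-1\ge N/(2M)$ nodes, the last one possibly smaller. For each batch $Z$, solve \eqref{eq:sand} on the whole graph. Then halve $Z$ repeatedly down to single nodes, solving each program on the support of its parent's solution. By monotonicity this restriction does not change the solution. Declare $i$ finished if $x=x^{\{i\}}$ satisfies $\mathcal D(x/x_i)\le4\epsilon'$, and in that case put $\eta^{(i)}=\min\{x/x_i,1\}$.

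By Lemmas~\ref{lem:good} and~\ref{lem:sand}, at most $4AN/M$ nodes enter phase $M$, so there are at most $8A+1$ batches. Within a batch, the supports at one level of the recursion have fewer than $N$ nodes in total. There are $O(\log N)$ levels and $O(\log N)$ phases, so the programs have total size $O(DAN\log^2N)$.

At most $4A$ nodes remain after the last phase, and for them we put $\eta^{(i)}=\mathbf 1$. A node finished in phase $M$ has a support of at most $M$ nodes. So the supports of all the $\eta^{(i)}$ have $O(AN\log N)$ nodes in total.

For a link $e$ with endpoints $i,j$, let $\Omega_e$ be the support of $\eta=\max\{\eta^{(i)},\eta^{(j)}\}$. Then $\mathcal D(\eta)\le8\epsilon'$, which is \eqref{eq:target}. The local problems have total size $O(D^2AN\log N)$, and $N\le E+1$.\qed

\subsection{Proof of Proposition~\ref{prop:triangle}}\label{app:triangle}
Let $H$ be a simple graph with $n$ vertices, none of them isolated. For each vertex $i$, create nodes $i^0,i^+,i^-,i^1,i^2$ and the five \emph{main} links $(\oo,i^0)$, $(i^0,i^\pm)$ and $(i^\pm,\dd)$, all with delay $x$. For each ordered pair $(i,j)$ of adjacent vertices, add $(i^+,j^1)$ with delay $x+1/4$, and $(i^1,j^2)$ and $(i^2,j^-)$ with delay $x$. A detour from $i^+$ to $j^-$ has free-flow time $1/4$, and a detour from $i^+$ to $i^-$ exists exactly when $i$ lies in a triangle. At $m=2n$ only the main links are used, and the travel time is $4$.

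Improve $(i^0,i^+)$ with $u_e=1$, and consider the equilibrium on the main links alone. By series and parallel reduction, its travel time is $\theta=52n/(13n+1)\in[26/7,4)$. The remaining travel times to $\dd$ are $4\theta/13$ from $i^+$, $3\theta/13$ from $i^-$, and $\theta/4$ from $j^\pm$ for $j\ne i$. The Beckmann potential has fallen by $\Gamma_*=n(4-\theta)<4/13$.

Across any detour that does not lead from $i^+$ to $i^-$, the remaining time drops by at most $3\theta/52<1/4$. So if $i$ lies in no triangle, this flow is the equilibrium of the whole network, and $\Gamma=\Gamma_*$.

If $i$ lies in a triangle, move a flow $z$ from the link $(i^0,i^-)$ to the route through $i^+$ and the detour to $i^-$. The potential falls by a further
\[
\Big(\frac\theta{13}-\frac14\Big)z-\frac94z^2\ge\frac z{28}-\frac94z^2 .
\]
The choice $z=1/126$ is feasible and gives $\Gamma\ge\Gamma_*+1/7056>(1+4\cdot10^{-4})\Gamma_*$. Since $\Gamma_*$ is known, an estimate with relative error $10^{-4}$ distinguishes the two cases.\qed

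\end{document}
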